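\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\title{The Edge of Stability from One Derivative}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Neural networks trained by gradient descent with learning rate $\eta$ tend to operate where the curvature of the loss is near $2/\eta$. A theorem of Litman gives an exact form of this tendency: the weighted deviations of the step curvature from $2/\eta$ add up to twice the loss drop, and the resulting lower bound passes to the top Hessian eigenvalue between iterates. The existing proof rests on Taylor's formula with remainder, which is equivalent to the one-step case of the balance. We give a self-contained proof that differentiates one function once. This function, the \emph{look-ahead loss}, agrees with the loss at every iterate, and between iterates its slope is a positive multiple of the curvature minus $2/\eta$. Integrating the slope proves the theorem with its original hypotheses and constants. The saving is modest, since the Taylor argument is already short. The same calculation extends the balance to piecewise smooth losses, including those of ReLU networks.
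\end{abstract}

%% ====================================================================
\section{Introduction}\label{sec:intro}
%% ====================================================================

\paragraph{The threshold {\boldmath$2/\eta$}.}
A gradient step of size $\eta$ lowers the loss if the top Hessian eigenvalue, or \emph{sharpness}, stays below $2/\eta$ along the step. In the experiments of \citet{cohen2021}, neural networks do not remain in this safe range: their sharpness climbs to $2/\eta$ and hovers there, a regime known as the \emph{Edge of Stability}. The main theorem of \citet[Theorem~4.1]{litman2026} identifies the same constant for an arbitrary $C^2$ loss. If the loss stays bounded along the trajectory and the squared step lengths have infinite sum, then a weighted mean of the curvature along the steps tends to $2/\eta$. This paper concerns the proof of that theorem and of its two refinements, Theorems~4.2 and~4.3 of the same work.

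\paragraph{Prior work.}
One line of work explains the hovering through local feedback \citep{damian2023}. A second, closer to ours, relates the loss change in one step to the curvature along it. \citet[Theorem~2]{ahn2022} proved an exact identity of this kind in terms of gradient differences. Building on \citet{mishkin2024}, \citet[Section~2]{islamov2026} define the step curvature as a normalized Taylor remainder and realize it at an interior point through the Lagrange form. \citet{litman2026} introduces a coupling on pairs of iterates, expands it with the integral remainder, sums over steps, and localizes with a second expansion. \citet{regis2026} extends the coupling to momentum. The shortest proof we know how to assemble from these sources omits the coupling and applies Taylor's formula directly to the loss, as Litman does for stochastic gradients in his Appendix~D. We call this the \emph{direct Taylor proof} and take it as our benchmark.

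\paragraph{The look-ahead loss.}
The loss itself does not display the threshold within a step. On a parabola with curvature between $1/\eta$ and $2/\eta$, it falls and then rises along a perfectly stable step. We therefore seek another way to interpolate the loss values, one that falls exactly where the curvature is below $2/\eta$. At a point $z$ of a step, let $v$ be the displacement still to be traveled, and consider
\begin{align}\label{eq:lookahead}
L(z)+\langle\nabla L(z),v\rangle+\frac1\eta\|v\|^2 .
\end{align}
We call this the \emph{look-ahead loss}. Its last two terms cancel at the start of the step, where $v=-\eta\nabla L(z)$, and vanish at the end, where $v=0$. Moving the base point of a tangent approximation while its target stays fixed is a classical device for proving Taylor's theorem \citep[Chapter~VII]{hardy1952}. What we add is the quadratic term, which makes consecutive steps join continuously and places $2/\eta$ in the derivative.

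\paragraph{Contributions.}
We compute the slope of \eqref{eq:lookahead} in Section~\ref{sec:lookahead}. Section~\ref{sec:forcing} recovers every identity, inequality and limit in Litman's Theorems~4.1--4.3 and Corollary~4.4. The complete proof is Appendix~\ref{app:proofs}. It uses no coupling, no matrix-valued average and neither form of the Taylor remainder. Section~\ref{sec:scope}, on which the proof does not depend, measures the saving against the benchmark, clarifies one informal sentence in the original statement, and treats losses with kinks.

%% ====================================================================
\section{The Look-Ahead Loss}\label{sec:lookahead}
%% ====================================================================

Let $L:\mathbb R^n\to\mathbb R$ be $C^2$, let $\eta>0$, and let $w_{k+1}=w_k+d_k$ with $d_k\triangleq-\eta\nabla L(w_k)$ and $w_0$ arbitrary. Norms are Euclidean. A step with $d_k=0$ changes nothing, so all statements, sums and maxima below range over the steps with $d_k\ne0$. The curvature along such a step, and its two averages, are
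\begin{align}
q_k(\tau)\triangleq\frac{d_k^\top\nabla^2L(w_k+\tau d_k)\,d_k}{\|d_k\|^2},
\qquad
\widetilde r_k\triangleq\int_0^1 2(1-\tau)\,q_k(\tau)\,d\tau,
\qquad
\bar r_k\triangleq\int_0^1 q_k(\tau)\,d\tau .
\end{align}
By linearity of the integral, $\widetilde r_k$ and $\bar r_k$ are the Rayleigh quotients that \citet{litman2026} denotes by the same symbols.

\begin{theorem}[Slope of the look-ahead loss]\label{thm:slope}
For $\tau\in[0,1]$, let $F_k(\tau)$ be the value of \eqref{eq:lookahead} at $z=w_k+\tau d_k$ and $v=(1-\tau)d_k$. Then
\begin{align}\label{eq:slope}
F_k(0)=L(w_k),\qquad F_k(1)=L(w_{k+1}),\qquad
F_k'(\tau)=(1-\tau)\,\|d_k\|^2\Bigl(q_k(\tau)-\frac2\eta\Bigr).
\end{align}
\end{theorem}
\noindent\emph{Proof sketch.} Since $z$ and $v$ move with opposite velocities, the two gradient terms in the derivative cancel. See Appendix~\ref{app:proofs}.

\medskip
Each feature of the forcing theorem is visible in \eqref{eq:slope}. The coefficient $1/\eta$ in \eqref{eq:lookahead} is the only one for which $F_k(0)=L(w_k)$, and differentiating the square doubles it to $2/\eta$. The weight $(1-\tau)\|d_k\|^2$ is the distance remaining multiplied by the speed. It accounts both for the triangular average within a step and for the weighting across steps.

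%% ====================================================================
\section{Why Curvature Is Forced to {\boldmath$2/\eta$}}\label{sec:forcing}
%% ====================================================================

\paragraph{Integrating the slope.}
Placed end to end, the functions $F_k$ form a continuous curve from $L(w_0)$ to $L(w_K)$. The main theorem says that the net change of this curve is the integral of its slope. Assume from now on that $L$ is bounded below, and write
\begin{align}
\Delta\triangleq L(w_0)-\inf L,\qquad E_K\triangleq\sum_{k<K}\|d_k\|^2 .
\end{align}
Formulas that divide by $E_K$ assume $E_K>0$, which holds unless $w_0$ is a critical point.

\begin{theorem}[Curvature balance; Litman's Theorem 4.1]\label{thm:balance}
For every $K\ge1$,
\begin{align}
\sum_{k<K}\|d_k\|^2\Bigl(\frac2\eta-\widetilde r_k\Bigr)&=2\bigl(L(w_0)-L(w_K)\bigr),\label{eq:balance}\\
\max_{k<K}\widetilde r_k\;\ge\;\frac1{E_K}\sum_{k<K}\|d_k\|^2\,\widetilde r_k
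&=\frac2\eta-\frac{2\bigl(L(w_0)-L(w_K)\bigr)}{E_K}\;\ge\;\frac2\eta-\frac{2\Delta}{E_K}.\label{eq:mean}
\end{align}
If $\sup_kL(w_k)<\infty$ and $E_K\to\infty$, the weighted mean in \eqref{eq:mean} tends to $2/\eta$.
\end{theorem}
\noindent\emph{Proof sketch.} Integrate \eqref{eq:slope} along the first $K$ steps. See Appendix~\ref{app:proofs}.

\paragraph{Steps away from the threshold.}
Separating the steps on which the loss falls from those on which it rises bounds the weight carried far from $2/\eta$.

\begin{theorem}[Weight outside a window; Litman's Theorem 4.2]\label{thm:window}
Set $x_k\triangleq2/\eta-\widetilde r_k$, and let $B_K^-\triangleq\sum_{k<K}\|d_k\|^2(x_k)_+$ and $B_K^+\triangleq\sum_{k<K}\|d_k\|^2(-x_k)_+$. Then $B_K^--B_K^+=2(L(w_0)-L(w_K))$, and for every $\delta>0$,
\begin{align}\label{eq:window}
\sum_{k<K:\;x_k\ge\delta}\|d_k\|^2\le\frac{2\Delta+B_K^+}{\delta},
\qquad
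\sum_{k<K:\;x_k\le-\delta}\|d_k\|^2\le\frac{B_K^+}{\delta}.
\end{align}
If $\sup_KB_K^+<\infty$, then $\sum_{k:\,|x_k|\ge\delta}\|d_k\|^2<\infty$. If also $E_K\to\infty$, the fraction of $E_K$ contributed by steps with $|x_k|<\delta$ tends to $1$.
\end{theorem}
\noindent\emph{Proof sketch.} As in the original, split \eqref{eq:balance} by sign. See Appendix~\ref{app:proofs}.

\paragraph{From averages to sharpness.}
A continuous function attains its weighted mean. This standard fact, which Litman mentions in his Section~3, handles both averages at once and makes a second expansion unnecessary. Write $S_k(\tau)\triangleq\lambda_{\max}(\nabla^2L(w_k+\tau d_k))$.

\begin{theorem}[Sharpness between iterates; Litman's Theorem 4.3 and Corollary 4.4]\label{thm:sharpness}
For each $k$ there are $\xi_k,\zeta_k\in(0,1)$ with
\begin{align}\label{eq:local}
\widetilde r_k=q_k(\xi_k)\le S_k(\xi_k),\qquad \bar r_k=q_k(\zeta_k)\le S_k(\zeta_k).
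\end{align}
These points satisfy
\begin{align}
\sum_{k<K}\|d_k\|^2\Bigl(\frac2\eta-S_k(\xi_k)\Bigr)&\le2\bigl(L(w_0)-L(w_K)\bigr),
&\max_{k<K}S_k(\xi_k)&\ge\frac2\eta-\frac{2\Delta}{E_K},\label{eq:sharp}\\
\Bigl|\bar r_k-\frac2\eta\Bigr|&\le\frac{\|w_{k+2}-w_k\|}{\eta\|d_k\|},
&S_k(\zeta_k)&\ge\frac2\eta-\frac{\|w_{k+2}-w_k\|}{\eta\|d_k\|}.\label{eq:return}
\end{align}
\end{theorem}
\noindent\emph{Proof sketch.} The function $q_k$ cannot stay strictly on one side of either average, and $\bar r_k$ can be read off from two consecutive steps. See Appendix~\ref{app:proofs}.

%% ====================================================================
\section{What the Argument Needs}\label{sec:scope}
%% ====================================================================

\paragraph{Comparison with the direct Taylor proof.}
The benchmark begins by quoting the formula
\begin{align}\label{eq:taylor}
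g(1)=g(0)+g'(0)+\int_0^1(1-\tau)\,g''(\tau)\,d\tau,\qquad g\in C^2[0,1].
\end{align}
This citation contains all the analysis in Theorem~\ref{thm:balance}.

\begin{proposition}[The one-step balance is Taylor's formula]\label{prop:taylor}
The case $K=1$ of \eqref{eq:balance} is \eqref{eq:taylor} for $g(\tau)=L(w_0+\tau d_0)$. Conversely, every instance of \eqref{eq:taylor} is an instance of \eqref{eq:balance} with $K=n=\eta=1$.
\end{proposition}
\noindent\emph{Proof sketch.} Tilt $g$ by a linear function so that one gradient step leads from $0$ to $1$. See Appendix~\ref{app:scope}.

\medskip
We therefore compare the two proofs with \eqref{eq:taylor} written out. The benchmark applies the fundamental theorem of calculus, integrates by parts, eliminates the boundary term using the update rule, and regroups to expose $2/\eta$. Our proof applies the fundamental theorem to \eqref{eq:slope}, and the result is already the balance: the remaining manipulations are replaced by one derivative and an endpoint check. For localization, the Lagrange remainder, its comparison with the integral remainder, and a separate mean value argument for $\bar r_k$ give way to one sign argument.

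\paragraph{The forcing is one-sided.}
A sentence within Litman's Theorem~4.1 describes \eqref{eq:mean} as forcing steps whose curvature is arbitrarily close to the threshold. What follows from $E_K\to\infty$ is that, for every $\varepsilon>0$, some step has $\widetilde r_k>2/\eta-\varepsilon$. The two-sided reading holds under the additional hypothesis of Theorem~\ref{thm:window}, but is false in general. Take
\begin{align}
L(w)=w^4-4w^3+5w^2-w,\qquad\eta=1,\qquad w_0=0 .
\end{align}
Since $L'(0)=-1$ and $L'(1)=1$, the iterates alternate between $0$ and $1$, and $E_K=K$. Since $L(0)=0$ and $L(1)=1$, \eqref{eq:balance} shows that $\widetilde r_k$ alternates between $4$ and $0$, while the threshold is $2$. Related straddling on two-cycles is noted by \citet[Section~2.4]{hofmann2026} and \citet[Appendix~A.3.3]{chen2026}.

\paragraph{Losses with kinks.}
Litman lists the exclusion of ReLU activations as a limitation. In our proof a kink simply makes $F_k$ jump, and the jump is counted as curvature, in the usual distributional sense. Call a function on $[0,1]$ \emph{piecewise $C^2$} if it is continuous and its restriction to each closed interval of some finite partition is $C^2$.

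\begin{proposition}[Balance across kinks]\label{prop:kinks}
Let $L$ be bounded below. In place of $L\in C^2$, assume that $L$ is differentiable at every iterate and that each $g_k(\tau)\triangleq L(w_k+\tau d_k)$ is piecewise $C^2$. Let $J_{k,j}$ be the jump of $g_k'$ at the interior partition point $\tau_{k,j}$, and define
\begin{align}\label{eq:kinks}
\widetilde r_k\triangleq\frac{2}{\|d_k\|^2}\Bigl(\int_0^1(1-\tau)\,g_k''(\tau)\,d\tau+\sum_j(1-\tau_{k,j})\,J_{k,j}\Bigr).
\end{align}
Then Theorems~\ref{thm:balance} and~\ref{thm:window} hold unchanged. The condition on $g_k$ holds for every feedforward ReLU network with a finite training set and a per-example loss that is $C^2$ in the network output.
\end{proposition}
\noindent\emph{Proof sketch.} Integrate the slope on each piece and add the jumps of $F_k$. See Appendix~\ref{app:scope}.

\medskip
Localization does not extend in this way. For $L(w)=|w|$ and $w_0=\eta/2$, formula \eqref{eq:kinks} gives $\widetilde r_k=2/\eta$ at every step, although $L''=0$ wherever it exists.

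%% ====================================================================
\section{Conclusion}\label{sec:conclusion}
%% ====================================================================

The loss values of gradient descent lie on a continuous curve that falls where the curvature along the step is below $2/\eta$ and rises where it is above. Litman's forcing theorem is the integral of the slope of that curve, and his sharpness bound follows because a continuous function attains its mean.

\paragraph{Limitations and future directions.}
The gain over the direct Taylor proof is small, and it comes from adapting a classical device. A reader who takes \eqref{eq:taylor} for granted already has a two-line derivation of \eqref{eq:balance}, and we do not shorten that derivation. Our claim concerns the complete argument, from first principles through localization. Like the original, the limit statements assume $E_K\to\infty$, so they do not explain why sharpness rises in the first place. It would be useful to find a similar interpolation for momentum methods.

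\appendix

%% ====================================================================
\section{Proofs of the Forcing Theorems}\label{app:proofs}
%% ====================================================================

This appendix proves everything stated in Sections~\ref{sec:lookahead} and~\ref{sec:forcing}. The first two proofs together establish the main theorem. The short deductions of \eqref{eq:mean}, \eqref{eq:window}, \eqref{eq:sharp} and \eqref{eq:return} follow \citet{litman2026} and are given in full.

\begin{proof}[Proof of Theorem~\ref{thm:slope}]
The last two terms of \eqref{eq:lookahead} equal $\langle\nabla L(z)+v/\eta,\;v\rangle$. The first factor vanishes at $\tau=0$ and the second at $\tau=1$, which gives the endpoint values. Since $z'=d_k$ and $v'=-d_k$,
\begin{align*}
F_k'=\langle\nabla L(z),d_k\rangle+\langle\nabla^2L(z)\,d_k,v\rangle-\langle\nabla L(z),d_k\rangle-\frac2\eta\langle d_k,v\rangle
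=(1-\tau)\|d_k\|^2\Bigl(q_k-\frac2\eta\Bigr).
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:balance}]
Each $F_k'$ is continuous and $\int_0^12(1-\tau)\,d\tau=1$, so \eqref{eq:slope} gives
\begin{align*}
2\bigl(L(w_0)-L(w_K)\bigr)=-2\sum_{k<K}\int_0^1F_k'(\tau)\,d\tau=\sum_{k<K}\|d_k\|^2\Bigl(\frac2\eta-\widetilde r_k\Bigr).
\end{align*}
Division by $E_K$ gives the equality in \eqref{eq:mean}. The two inequalities hold because a mean is at most the maximum and $L(w_K)\ge\inf L$. If $L(w_K)$ is bounded and $E_K\to\infty$, the term subtracted from $2/\eta$ in that equality tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
Since $x=x_+-(-x)_+$, the formula for $B_K^--B_K^+$ is \eqref{eq:balance}. In particular $B_K^-\le2\Delta+B_K^+$. Multiplying the inequalities $\delta\,\mathbf 1_{\{\pm x_k\ge\delta\}}\le(\pm x_k)_+$ by $\|d_k\|^2$ and summing gives \eqref{eq:window}. The steps with $|x_k|\ge\delta$ therefore have total weight at most $2(\Delta+\sup_KB_K^+)/\delta$. If this bound is finite and $E_K\to\infty$, their share of $E_K$ tends to zero.
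\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharpness}]
Let $\rho(\tau)$ be $2(1-\tau)$ or $1$, and let $r=\int_0^1\rho\,q_k$, so that $\int_0^1\rho\,(q_k-r)=0$. If the continuous function $q_k-r$ had no zero in $(0,1)$, it would have constant sign there, and this integral would be nonzero. This yields $\xi_k$ and $\zeta_k$. A Rayleigh quotient is at most the top eigenvalue, so $q_k\le S_k$, which completes \eqref{eq:local}. Inserting \eqref{eq:local} into \eqref{eq:balance} and \eqref{eq:mean} gives \eqref{eq:sharp}.

Finally, $\|d_k\|^2q_k(\tau)$ is the derivative of $\langle\nabla L(w_k+\tau d_k),d_k\rangle$, and $\eta\nabla L(w_j)=-d_j$. Hence
\begin{align*}
\eta\|d_k\|^2\,\bar r_k=\langle d_k-d_{k+1},d_k\rangle=2\|d_k\|^2-\langle w_{k+2}-w_k,d_k\rangle .
\end{align*}
Cauchy--Schwarz gives the first bound in \eqref{eq:return}, and $S_k(\zeta_k)\ge\bar r_k$ gives the second.
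\end{proof}

%% ====================================================================
\section{Taylor's Formula and Losses with Kinks}\label{app:scope}
%% ====================================================================

This appendix proves the two supplementary results of Section~\ref{sec:scope}.

\begin{proof}[Proof of Proposition~\ref{prop:taylor}]
For $g(\tau)=L(w_0+\tau d_0)$ we have $g'(0)=-\|d_0\|^2/\eta$ and $g''=\|d_0\|^2q_0$, which turns \eqref{eq:taylor} into \eqref{eq:balance} with $K=1$.

Conversely, given $g\in C^2[0,1]$, set $L(w)=g(w)-(1+g'(0))\,w$ on $[0,1]$. Extend $L$ past each endpoint by the quadratic matching its value and first two derivatives, and multiply by a smooth compactly supported function equal to $1$ near $[0,1]$. The result is a bounded $C^2$ function on $\mathbb R$ with $L'(0)=-1$. With $\eta=1$ and $w_0=0$ we get $w_1=1$, and \eqref{eq:balance} reads
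\begin{align*}
2-2\int_0^1(1-\tau)\,g''(\tau)\,d\tau=2\bigl(g(0)-g(1)+1+g'(0)\bigr),
\end{align*}
which is \eqref{eq:taylor}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:kinks}]
On each piece, write the look-ahead loss as
\begin{align*}
F_k(\tau)=g_k(\tau)+(1-\tau)\,g_k'(\tau)+\frac1\eta(1-\tau)^2\|d_k\|^2 .
\end{align*}
Differentiability at $w_k$ gives $g_k'(0)=-\|d_k\|^2/\eta$, so $F_k(0)=L(w_k)$, and clearly $F_k(1)=L(w_{k+1})$. On each piece $F_k'=(1-\tau)(g_k''-2\|d_k\|^2/\eta)$, and at $\tau_{k,j}$ the function $F_k$ jumps by $(1-\tau_{k,j})J_{k,j}$. Adding the integrals and the jumps gives
\begin{align*}
L(w_{k+1})-L(w_k)=\frac12\|d_k\|^2\Bigl(\widetilde r_k-\frac2\eta\Bigr).
\end{align*}
Summing proves \eqref{eq:balance}. The rest of Theorems~\ref{thm:balance} and~\ref{thm:window} was deduced from \eqref{eq:balance} without further use of smoothness.

In a ReLU network, the weights and biases are affine in $\tau$ along a step. Continuous piecewise polynomials with finitely many pieces are closed under sums and products. They are also closed under taking the positive part, since a nonzero polynomial has finitely many roots. By induction over the layers, each network output on each training input is such a function of $\tau$. Composing with a $C^2$ loss and summing over finitely many examples shows that $g_k$ is piecewise $C^2$.
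\end{proof}

\end{document}
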